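# On the Exact Worst-Case Strength of Lifted Inequalities for Nonconvex Quadratic Programming with Binary Indicators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing $x^TQx+c^Tx+d^Tz$ subject only to $0\le x\le z$ and $z\in\{0,1\}^n$, where $Q$ may be indefinite and $d\ge0$. For the lifted inequalities of Dong and Linderoth, and for much larger families, we determine the worst-case additive gap as a function of $d$ and the diagonal of $Q$. The worst case is taken over all other coefficients and allows extra variables without fixed costs. Perspective cuts, together with all valid inequalities that involve at most $k$ indicators, leave a gap no larger than the sum of all but the $k$ largest of certain explicit numbers $g(Q_{ii},d_i)\le\frac{3-2\sqrt2}{4}\max\{Q_{ii},0\}$. This bound is best possible for every list of $m>k$ pairs $Q_{ii}>d_i>0$. It remains so after adding every lifted-concave inequality, the doubly nonnegative relaxation, and every valid inequality with at most $r$ positive or at most $r$ negative eigenvalues. The examples have $O(m+mr/(k+1))$ variables. A parallel result holds for lifted-posdiag inequalities, with sharp constant $1/4$ and larger examples.

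**Keywords:** Nonconvex quadratic programming, Indicator variables, Lifting, Perspective cuts, Worst-case gaps

## 1 Introduction

This paper concerns lower bounds for the problem

$$\zeta:=\min\{x^TQx+c^Tx+d^Tz \mid 0\le x\le z,\ z\in\{0,1\}^n\},\tag{1}$$

where $Q$ is any symmetric matrix. An indicator with negative cost can be fixed at one, so we assume $d\ge0$. Replacing $xx^T$ by a matrix $X$ turns (1) into linear optimization over the convex hull of

$$S:=\{(x,z,X)\mid 0\le x\le z,\ z\in\{0,1\}^n,\ X=xx^T\}.$$

Relaxations of (1) then come from inequalities

$$B\bullet X+\alpha^Tx+\gamma\le\delta^Tz\tag{2}$$

that are valid for $S$. Those with $\delta=0$ describe the set **QPB** of Burer and Letchford [4].

Dong and Linderoth [7] singled out two classes of inequalities (2). The *lifted-posdiag* inequalities, with all $B_{ii}\ge0$, say nothing about $z$ beyond $x\le z\le e$, where $e$ is the all-ones vector. The *lifted-concave* inequalities, with $B\preceq0$, include the perspective cuts [8] and solve (1) exactly when $Q\succeq0$. They can be separated by semidefinite programming when $\delta$ has a fixed number of nonzeros. The motivation for these two classes was that, without indicators, they define a relaxation $\mathcal Q$ of **QPB** that is very tight in experiments. We ask how much they guarantee when $Q$ is indefinite, and how much is gained by enlarging them.

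Later work describes the convex hull for $n=2$ [1, 15], its analogue without upper bounds [5], and epigraphs of fixed convex quadratics [12]. Without indicators, $\mathcal Q\ne\mathbf{QPB}$ for $n=3$ [4], and stronger inequalities are given in [2]. Zhang and Wang [14] show that the semidefinite and Boolean quadric constraints leave a gap even for submodular objectives. We know of no earlier sharp bound for the two lifted classes on nonconvex instances. Nor do we know of a bound on the gap that remains when all of **QPB** is available.

Section 2 defines the relaxations and two explicit gap functions. Section 3 bounds the gap by a sum with one term per variable. It uses one perspective cut per variable, and each indicator allowed in (2) removes one term. Sections 4 and 5 contain the main result, Theorem 2: these bounds cannot be lowered, even with all lifted-concave inequalities and all inequalities whose matrix has few eigenvalues of one sign. Thus the class that completely solves the convex case has, in this worst-case sense, no advantage over perspective cuts in the nonconvex case. Section 6 discusses the scope of the results.

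## 2 Basic Properties

We use the following sets of points $(x,z,X)$.

- $\mathcal I_k$ is defined by all valid inequalities (2) in which $\delta$ has at most $k$ nonzero entries. Thus $\mathcal I_0$ imposes all of **QPB**.
- $\mathcal D_k$ is defined by those in which $B$ has at most $k$ negative diagonal entries. Thus $\mathcal D_0$ imposes the lifted-posdiag class.
- $\mathcal E_r$ is defined by those in which $B$ has at most $r$ positive eigenvalues or at most $r$ negative eigenvalues. Already $\mathcal E_0$ imposes the whole lifted-concave class.
- $\mathbf P$ is defined by $0\le X_{ii}\le x_i\le z_i\le1$ and the perspective cuts
$$X_{ii}-2sx_i+s^2z_i\ge0\qquad(s\in\mathbb R).\tag{3}$$
- $\mathbf{DNN}$ is the projection of the doubly nonnegative relaxation [3]. Its points are the triples $(\mathcal L(x),\mathcal L(z),\mathcal L(xx^T))$, where $\mathcal L$ is a linear functional on polynomials of degree at most two in $(x,z)$. We require $\mathcal L(1)=1$ and $\mathcal L(z_i^2-z_i)=0$. We also require $\mathcal L$ to be nonnegative on squares and on all products of two factors from $\{x_i,\ z_i-x_i,\ 1-z_i\}_{i\le n}$.

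For a set $\mathcal C$, let $\zeta(\mathcal C)$ be the infimum of $Q\bullet X+c^Tx+d^Tz$ over $\mathcal C$.

**Proposition 1.** *For all $k,r\ge0$, we have $\mathcal E_r\subseteq\mathbf P$ and $\mathcal I_k\cap\mathbf P\subseteq\mathcal D_k$.*

*Proof.* See the appendix.

For $q>d>0$, define

$$g(q,d):=d\rho^2,\qquad\text{where }\rho\in(0,1)\text{ solves }\ \frac{1+\rho^2}{1-\rho}=\sqrt{q/d}.$$

The solution is unique, because the left side increases from $1$ to $\infty$. For $q>d\ge0$, define

$$\hat g(q,d):=\frac{(q-d)^2}{4q}.$$

Both functions are zero for all other arguments. For a list of nonnegative numbers, $\mathrm{tail}_k$ denotes the sum that remains after the $k$ largest are deleted.

The two functions arise from the univariate cost $\varphi(x):=qx^2+d\,\mathbf 1[x>0]$ on $[0,1]$. For $q>d\ge0$, put $\tau:=\sqrt{d/q}$ and

$$\psi(x):=\begin{cases}2q\tau x,&0\le x\le\tau,\\ qx^2+d,&\tau\le x\le1.\end{cases}$$

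This is the reverse Huber function familiar from perspective relaxations [6]. It is convex and differentiable, and $0\le\psi\le\varphi$. It agrees with $\varphi$ on $\{0\}\cup[\tau,1]$ and is affine on $[0,\tau]$. Hence

$$\min_{[0,1]}\,(\psi(x)+\lambda x)=\min_{[0,1]}\,(\varphi(x)+\lambda x)\qquad\text{for all }\lambda.\tag{4}$$

The next lemma is an instance of the classical duality between polynomial approximation and moment matching [9]. All random variables in this paper have finite support.

**Lemma 1.**

*(a) Let $q>d>0$, $a:=1+\rho$ and $p(x):=qx^2+d(2ax-a^2x^2)$. Then $\psi\le p+g(q,d)$ on $[0,1]$. There are random variables $\nu\in\{0,1/a\}$ and $\beta\in\{(1-\rho)/2,1\}$ with equal first and second moments such that*
$$\psi(\nu)=\varphi(\nu),\qquad \mathbb E\psi(\beta)-\mathbb E\psi(\nu)=g(q,d).$$
*Moreover, $g(q,d)\le\kappa q$ for $\kappa:=(3-2\sqrt2)/4\approx0.0429$, with equality when $q=4d$.*

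*(b) Let $q>d\ge0$. Let $\nu$ be the constant $(q+d)/(2q)$, and let $\beta\in\{0,1\}$ have mean $\nu$. Then*
$$\psi(\nu)=\varphi(\nu),\qquad \mathbb E\psi(\beta)-\mathbb E\psi(\nu)=\hat g(q,d).$$

*Proof.* See the appendix.

## 3 Upper Bounds from One Perspective Cut per Variable

The upper bounds come from optimizing one coordinate at a time. This idea goes back to Rosenberg [10], and it has been applied to indicators in [11, 13].

**Theorem 1.** *For every instance of (1) and every $k\ge0$,*

$$\text{(a)}\quad\zeta-\zeta(\mathcal I_k\cap\mathbf P)\le\mathrm{tail}_k\big(g(Q_{ii},d_i)\big)_{i\le n},$$

$$\text{(b)}\quad\zeta-\zeta(\mathcal D_k\cap\mathbf P)\le\mathrm{tail}_k\big(\hat g(Q_{ii},d_i)\big)_{i\le n}.$$

*Proof.* Write $g_i$ for $g(Q_{ii},d_i)$ in case (a) and for $\hat g(Q_{ii},d_i)$ in case (b). For each $i$ we choose a polynomial $\pi_i$ of degree at most two, with linearization $\pi_i(x_i,X_{ii})$, such that

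$$\min_{[0,1]}\,(\pi_i(x)+\lambda x)\ge\min_{[0,1]}\,(\varphi_i(x)+\lambda x)\quad\text{for all }\lambda,\tag{5}$$

$$\pi_i(x_i,X_{ii})\le Q_{ii}X_{ii}+d_iz_i+g_i\quad\text{on }\mathbf P.\tag{6}$$

Drop the index and write $q=Q_{ii}$. The chord $\pi(x)=(q+d)x$ satisfies (5), since it agrees with $\varphi$ at $0$ and $1$. If $q\le d$, it satisfies (6), because on $\mathbf P$

$$qX+dz-(q+d)x=d(z-x)-q(x-X)\ge d(z-2x+X)\ge0.$$

If $q>d$, the cut (3) with $s=(q+d)/(2q)$ gives $qX+dz\ge(q+d)x-\hat g(q,d)z$. So the chord always works in case (b).

In case (a) with $q>d$, we choose differently. If $d=0$, take $\pi=\varphi$. If $d>0$, take $\pi=p+g(q,d)$. Then (5) follows from Lemma 1 and (4), and (6) is the cut (3) with $s=1/a$.

Let $I$ index the $\min\{k,n\}$ largest $g_i$. We claim that

$$\sum_{i\ne j}Q_{ij}X_{ij}+c^Tx+\sum_{i\in I}(Q_{ii}X_{ii}+d_iz_i)+\sum_{i\notin I}\pi_i(x_i,X_{ii})\ge\zeta\tag{7}$$

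is valid for $S$. Start at a point of $S$ and treat the indices $i\notin I$ in turn. Apart from $\pi_i$, the left side is affine in $x_i$. By (5), replacing $\pi_i$ by $\varphi_i$ and minimizing over $x_i$ does not increase it. The process ends with the objective value of a feasible solution of (1), which proves the claim.

Inequality (7) involves at most $k$ indicators. In case (b), it also has at most $k$ nonzero diagonal coefficients. Combining (6) and (7) proves the theorem. ∎

## 4 A Set with Few Quadratic Equations

For the lower bounds, one point must be explained by many different distributions, one for each inequality. These distributions will have slightly different moments. We now build a set that can absorb the differences.

Fix integers $m>k\ge0$ and $\ell\ge2$. Consider the prism

$$\Omega:=\{v\in\mathbb R^\ell\mid 0\le v_1\le1,\ \ v_2,\dots,v_\ell\ge0,\ \ v_2+\dots+v_\ell\le1\}.$$

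We identify $h\in\mathbb R^{\ell+1}$ with the affine function $h(v)=h_0+\sum_{j=1}^\ell h_jv_j$. Define

$$Z:=\{(v,h)\mid v\in\Omega,\ \ 0\le h\le1\text{ on }\Omega,\ \ h(v)=0\},$$

$$Y:=\Big\{(y,t)\in[0,1]^m\times[0,1]\ \Big|\ y_i\in\{0,t\}\ \forall i,\ \ \sum_iy_i\le kt\Big\}.$$

On $Y$, at most $k$ entries of $y$ are positive. Write $w=(v^1,h^1,\dots,v^m,h^m,y,t)$ and $R:=Z^m\times Y$. Let $A_i$ be the symmetric matrix with $w^TA_iw=\sum_{j=1}^\ell h^i_jv^i_j$.

**Lemma 2.** *If a polynomial $F$ of degree at most two vanishes on $R$, then there are numbers $\lambda_i$ such that $F(w)=\sum_i\lambda_ih^i(v^i)$ for every $w$ with $(y,t)\in Y$.*

*Proof.* First let $F(v,h)$ vanish on $Z$. Split it as $F_0(v)+F_1(v,h)+F_2(h)$ by degree in $h$. The set $Z$ is closed under scaling $h$ by a factor in $[0,1]$, so each part vanishes on $Z$. Since $\Omega\times\{0\}\subseteq Z$, we get $F_0=0$.

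For each vertex $v$ of $\Omega$, some $h$ vanishes at $v$ and takes values in $(0,1)$ at all other vertices. Therefore $F_2$ vanishes on a relatively open subset of the hyperplane $\{h\mid h(v)=0\}$, and hence on all of it. There are $2\ell\ge4$ distinct such hyperplanes, so $F_2=0$.

Write $F_1(v,h)=(Th)(v)$, where $T$ is a linear map on affine functions. The facets of $\Omega$ are defined by

$$v_1,\quad 1-v_1,\quad v_2,\ \dots,\ v_\ell,\quad 1-v_2-\dots-v_\ell.$$

If $h$ is one of these functions, then $Th$ vanishes on its facet, so $h$ is an eigenvector of $T$. These $\ell+2$ functions span a space of dimension $\ell+1$. Up to scaling, their only linear relation says that the first two have the same sum as the others. Applying $T$ to this relation shows that all the eigenvalues coincide. Thus $F=\lambda h(v)$. In particular, no nonzero linear function vanishes on $Z$, so $Z$ spans $\mathbb R^{2\ell+1}$.

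Now let $F$ vanish on $R$. Every factor of $R$ contains $0$, so $F(0)=0$. Write $F$ as a sum of terms in one block and bilinear terms in two blocks. Setting all other blocks to zero shows that each one-block term vanishes on its own factor. It then shows that each bilinear term vanishes on the product of its two factors, and hence on the product of their spans. The first part of the proof now gives the result. ∎

Let $M(w):=(w,ww^T)$ and $K:=\mathbf{conv}\,M(R)$. Since $0\in K$, the affine hull of $K$ is a linear space $U$. Fix a random point $w^0$ of $R$ such that $\mathbb EM(w^0)$ lies in the relative interior of $K$. Fix $\sigma>0$ such that $\mathbb EM(w^0)+u\in K$ for all $u\in U$ with $\|u\|\le\sigma$.

**Lemma 3.** *Let $\theta\in(0,1)$. Let $w$ and $w'$ be random vectors whose $(y,t)$ parts lie in $Y$, and let $\Delta$ be a symmetric matrix supported on the $(v,h)$ coordinates. Suppose that*

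$$\mathbb E\,h^i(v^i)=\mathbb E\,h'^i(v'^i)+A_i\bullet\Delta\qquad\text{for all }i,\tag{8}$$

*and that $u:=\mathbb EM(w)-\mathbb EM(w')-(0,\Delta)$ has norm at most $\theta\sigma$. Then some random point $w''$ of $R$ satisfies $\|\mathbb EM(w'')-\mathbb EM(w^0)\|\le\|u\|/\theta$ and*

$$(1-\theta)\mathbb EM(w)+\theta\,\mathbb EM(w^0)=(1-\theta)\big(\mathbb EM(w')+(0,\Delta)\big)+\theta\,\mathbb EM(w'').$$

*Proof.* A linear functional that vanishes on $U$ corresponds to a quadratic $F$ that vanishes on $R$. Lemma 2 with $(y,t)=0$ shows that the quadratic part of $F$ on the $(v,h)$ coordinates is $\sum_i\lambda_iA_i$. By Lemma 2 and (8), the functional therefore vanishes at $u$. Thus $u\in U$, and $\mathbb EM(w^0)+\frac{1-\theta}{\theta}u\in K$. Choose $w''$ with these moments. ∎

## 5 Matching Lower Bounds

**Theorem 2.** *Let $m>k\ge0$ and $r\ge0$ be integers, let $\varepsilon>0$, and let $q_i>d_i\ge0$ for $i=1,\dots,m$. In case (a), assume also that every $d_i$ is positive. For each case below, there is an instance of (1) with*

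$$n\le15m\big(\lceil r/(k+1)\rceil+2\big),$$

*with $Q_{ii}=q_i$ and fixed cost $d_i$ for $i\le m$, and with no other fixed costs, such that*

$$\text{(a)}\quad\zeta-\zeta(\mathcal I_k\cap\mathcal E_r\cap\mathbf{DNN})\ge\mathrm{tail}_k\big(g(q_i,d_i)\big)_{i\le m}-\varepsilon,$$

$$\text{(b)}\quad\zeta-\zeta(\mathcal D_k\cap\mathcal E_r\cap\mathbf{DNN})\ge\mathrm{tail}_k\big(\hat g(q_i,d_i)\big)_{i\le m}-\varepsilon.$$

*If the bound on $n$ is dropped, one can also require $Q_{jj}=0$ for all $j>m$.*

Since $g(q,0)=0$, part (a) matches Theorem 1(a). Since $\hat g(0,0)=0$, the zero-diagonal version of part (b) matches Theorem 1(b).

The idea is to make the objective contain the nonnegative terms $\varphi_i-\psi_i$, with a discount on at most $k$ of them. The concave function $-\psi_i$ is represented by a variable affine majorant. An inequality that ignores $z_i$ cannot tell $\nu_i$ from $\beta_i$, and exchanging them imitates the discount.

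*Proof.* Take $\nu_i$ and $\beta_i$ from the corresponding part of Lemma 1, and put $g_i:=\mathbb E\psi_i(\beta_i)-\mathbb E\psi_i(\nu_i)$. Use Section 4 with $\ell:=\lceil r/(k+1)\rceil+2$. Fix $\theta\in(0,1)$ with $\theta\sum_i(q_i+d_i+g_i)\le\varepsilon/3$.

The parameter $\eta\in(0,1]$ will be taken sufficiently small. Constants in $O(\eta)$ depend only on the data fixed so far, and never on the inequality being tested.

**Step 1: a constrained problem.** Let $L_{i,s}$ be the tangent line to $\psi_i$ at $s$. Let $\tilde\psi_i$ be the maximum of the tangents at $0$ and at the values of $\nu_i$ and $\beta_i$. It has at most four pieces, and $0\le\tilde\psi_i\le\varphi_i$ on $[0,1]$.

Let $\mathcal F$ be the set of all $w$ with $v^i\in\Omega$, $h^i\in[-1,1]^{\ell+1}$, $(y,t)\in Y$ and

$$h^i(v)\ge-\eta\,\tilde\psi_i(v_1)-g_i\min\{\eta,y_i\}\qquad\text{for all }v\in\Omega,\ i\le m.\tag{9}$$

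The right side is nonpositive, so $R\subseteq\mathcal F$. This inclusion also holds for $\eta=0$.

It suffices to impose (9) when $v_1$ is an endpoint of a piece of $\tilde\psi_i$ and $(v_2,\dots,v_\ell)$ is a vertex of its simplex. For each $i$, condition (9) thus consists of at most $10\ell$ linear inequalities in $(h^i,y_i)$.

Write $x_i:=v^i_1$, and define

$$f(w,z):=\sum_{i=1}^m\Big(q_ix_i^2+d_iz_i+\frac{h^i(v^i)}{\eta}\Big).$$

Suppose $w\in\mathcal F$ and $x_i\le z_i\in\{0,1\}$. By (9), the $i$th summand is at least $-g_i\mathbf 1[y_i>0]$. Hence

$$f(w,z)\ge\mathrm{tail}_k(g_i)_{i\le m}-\sum_ig_i.\tag{10}$$

**Step 2: passing to the box.** The set $\mathcal F$ is described by bounds on the coordinates of $w$, the equations $y_i(t-y_i)=0$, and the linear inequalities (9) and

$$v^i_2+\dots+v^i_\ell\le1,\qquad y_i\le t,\qquad\sum_iy_i\le kt.$$

Define an affine map $\Lambda(w)\in\mathbb R^n$ as follows. First list $x_1,\dots,x_m$. Then list the other coordinates of $w$, with $h^i_j$ replaced by $(1+h^i_j)/2$. Finally list the slacks of the linear inequalities. Divide these slacks by a constant, independent of $\eta$, so that they are at most one whenever the coordinate bounds hold.

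We have $n\le m(12\ell+4)+2\le15m\ell$. The parameter $\eta$ occurs only in the constant term of $\Lambda$. For $i\le m$, the variable $x_i$ occurs only in coordinate $i$.

Let $\mathrm{pen}(x)$ be the squared distance from $x\in\mathbb R^n$ to the image of $\Lambda$, plus the sum over $i$ of the product of the coordinates that represent $y_i$ and $t-y_i$. This quadratic does not involve $x_1,\dots,x_m$. It is nonnegative on $[0,1]^n$, and its zero set there is $\Lambda(\mathcal F)$.

Our instance has objective $f+\Gamma\,\mathrm{pen}$, where $w$ is read off from the initial coordinates of $x$. Its constant term does not affect any gap. Its first $m$ diagonal entries and its fixed costs are as required. By compactness, as $\Gamma\to\infty$ its optimal value tends to the minimum in Step 1. Once $\eta$ is fixed, we choose $\Gamma$ so that the optimal value is at least the right side of (10) minus $\varepsilon/3$.

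**Step 3: the fractional point.** Define a random vector $w^*$ by drawing $x_i\sim\nu_i$ independently and setting

$$v^i=(x_i,0,\dots,0),\qquad h^i(v)=-\eta\big(L_{i,x_i}(v_1)+g_i\big),\qquad(y,t)=0.$$

This vector takes all $m$ discounts, and it does not lie in $\mathcal F$. It satisfies

$$\mathbb E\,h^i(v^i)=-\eta\big(\mathbb E\psi_i(\nu_i)+g_i\big)=-\eta\,\mathbb E\psi_i(\beta_i).\tag{11}$$

Let $\bar w$ be the mixture of $w^*$ and $w^0$ with weights $1-\theta$ and $\theta$. Put $z_i^*:=\Pr[\nu_i>0]$ and

$$\bar x:=\mathbb E\Lambda(\bar w),\qquad\bar X:=\mathbb E\Lambda(\bar w)\Lambda(\bar w)^T,\qquad\bar z_i:=\begin{cases}(1-\theta)z^*_i+\theta,&i\le m,\\1,&i>m.\end{cases}$$

The penalty vanishes at $\Lambda(\bar w)$. Also $\varphi_i(\nu_i)=\psi_i(\nu_i)$, and $h^i(v^i)=0$ on $R$. So the linearized objective at $(\bar x,\bar z,\bar X)$ is at most

$$-(1-\theta)\sum_ig_i+\theta\sum_i(q_i+d_i)\le-\sum_ig_i+\varepsilon/3.$$

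In view of (10), it remains to show that this point belongs to the stated relaxations.

**Step 4: a sufficient condition.** Take a valid inequality (2). Substitute $x=\Lambda(w)$, $X=xx^T$, and $z_j=1$ for $j>m$. The result is an inequality $F(w)\le\tilde\delta^Tz$ that holds for all $w\in\mathcal F$ and all $z\in\{0,1\}^m$ with $z_i\ge x_i$. Let $\tilde B$ be the matrix of the quadratic part of $F$. We must show that

$$\mathbb EF(\bar w)\le\tilde\delta^T\big((1-\theta)z^*+\theta e\big).\tag{12}$$

Call a random pair $(w',z')$, together with a symmetric matrix $\Delta$ supported on the $(v,h)$ coordinates, a *witness* if:

1. $w'\in\mathcal F$, $x_i'\le z_i'\in\{0,1\}$ for $i\le m$, and $\tilde\delta^T\mathbb Ez'=\tilde\delta^Tz^*$;
2. $\tilde B\bullet\Delta\le0$;
3. (8) holds with $w=w^*$, and $\|\mathbb EM(w^*)-\mathbb EM(w')-(0,\Delta)\|=O(\eta)$.

Given a witness, Lemma 3 applies for small $\eta$ and yields

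$$\mathbb EF(\bar w)=(1-\theta)\big(\mathbb EF(w')+\tilde B\bullet\Delta\big)+\theta\,\mathbb EF(w'').$$

Validity at $(w',z')$ and at $(w'',e)$ then gives (12).

**Step 5: the sets $\mathcal I_k$ and $\mathcal D_k$.** For $I\subseteq\{1,\dots,m\}$ with $|I|\le k$, define $w^I$ with independent blocks and $t=\eta$, as follows.

- For $i\in I$, draw $(v^i,h^i)$ as in $w^*$ and set $y_i=\eta$.
- For $i\notin I$, draw $x_i\sim\beta_i$ and set $v^i=(x_i,0,\dots,0)$, $h^i(v)=-\eta L_{i,x_i}(v_1)$ and $y_i=0$.

For small $\eta$ we have $w^I\in\mathcal F$. By (11), $\mathbb E\,h^i(v^i)$ is the same under $w^I$ and $w^*$. In both vectors, all coordinates other than $x_1,\dots,x_m$ are $O(\eta)$.

In case (a), consider an inequality defining $\mathcal I_k$, and let $I$ be the support of $\tilde\delta$. By Lemma 1(a) and independence, $(x_1,\dots,x_m)$ has the same first and second moments under $w^I$ and $w^*$. Thus $w'=w^I$, $z_i'=\mathbf 1[x_i'>0]$ and $\Delta=0$ form a witness.

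In case (b), consider an inequality defining $\mathcal D_k$, and let $I=\{i\le m\mid B_{ii}<0\}$. The first and second moments of $(x_1,\dots,x_m)$ again agree, except that for $i\notin I$ the moment $\mathbb Ex_i^2$ is larger under $w^I$ by $\mathrm{Var}\,\beta_i$. Let $\Delta$ have the entries $-\mathrm{Var}\,\beta_i$ in these diagonal positions and zeros elsewhere. Every $A_i$ has zero diagonal, so (8) holds. The coefficient of $x_i^2$ in $F$ is $B_{ii}$, so $\tilde B\bullet\Delta\le0$. Since $z^*=e$, the triple $(w^I,e,\Delta)$ is a witness.

**Step 6: the set $\mathcal E_r$.** For an inequality defining $\mathcal E_r$, there is a sign $s\in\{1,-1\}$ such that $sB$ is negative semidefinite on a subspace of codimension at most $r$. Taking the preimage under the linear part of $\Lambda$ shows that the same is true of $s\tilde B$.

Let $N_i$ be the $\ell$-dimensional space of vectors supported on the block $(v^i,h^i)$ with $h_0^i=0$ and $h^i_j=-sv^i_j$ for $j\ge1$. Let $\Pi_i$ be the orthogonal projector onto $N_i$. On $N:=\bigoplus_iN_i$ we have

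$$w^TA_iw=-\tfrac s2\|\Pi_iw\|^2.$$

Choose $N'\subseteq N$ of codimension at most $r$ in $N$ on which $s\tilde B$ is negative semidefinite. Let $\Pi$ be its orthogonal projector, and put

$$\omega_i:=\Pi_i\bullet\Pi\in[0,\ell],\qquad g_{\max}:=\max_ig_i,\qquad\Delta:=s\eta\,g_{\max}\Pi.$$

Then $\tilde B\bullet\Delta\le0$ and $A_i\bullet\Delta=-\eta g_{\max}\omega_i/2$.

Let $I:=\{i\mid\omega_i<2\}$. Each $i\in I$ has $\ell-\omega_i>r/(k+1)$, while $\sum_i(\ell-\omega_i)=m\ell-\dim N'\le r$. Hence $|I|\le k$.

Obtain $w'$ from $w^*$ by adding $\eta g_{\max}\omega_i/2$ to each $h^i_0$, and setting $t=\eta$ and $y_i=\eta\mathbf 1[i\in I]$. For $i\notin I$, constraint (9) holds because the increase is at least $\eta g_i$. For $i\in I$, it holds because $y_i=\eta$. So $w'\in\mathcal F$ for small $\eta$. Equation (8) holds by construction. Both $w'-w^*$ and $\Delta$ are $O(\eta)$, uniformly in $N'$. With $z_i'=\mathbf 1[x_i'>0]$ we obtain a witness.

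**Step 7: the set DNN.** Take $w'$, $z'$ and $\Delta\succeq0$ from Step 6 with $s=1$ and $N'=N$, and take $w''$ from Lemma 3. For a quadratic $G(w,z)$, let $G_{ww}$ be the matrix of its quadratic part in $w$, and set

$$\mathcal L(G):=(1-\theta)\big(\mathbb EG(w',z')+G_{ww}\bullet\Delta\big)+\theta\,\mathbb EG(w'',e).$$

Composed with the substitution of Step 4, this functional reproduces $(\bar x,\bar z,\bar X)$. It has $\mathcal L(1)=1$, is nonnegative on squares, and vanishes on each $z_i^2-z_i$.

Let $G$ be one of the finitely many products in the definition of **DNN**. Both expectations in $\mathcal L(G)$ are nonnegative. So $\mathcal L(G)\ge0$ if the principal submatrix of $G_{ww}$ on the $(v,h)$ coordinates is zero.

Otherwise that submatrix, which does not depend on $\eta$, has rank one or two. Let $G^0(w)$ be $G(w,e)$ at $\eta=0$. This polynomial is nonnegative on $R$. Every nonzero combination of the $A_i$ has rank at least $2\ell\ge4$, so by Lemma 2, $G^0$ does not vanish identically on $R$. Since $\mathbb EM(w^0)$ is in the relative interior of $K$, we get $\mathbb EG^0(w^0)>0$. Therefore, for small $\eta$,

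$$\mathcal L(G)\ge\theta\,\mathbb EG^0(w^0)-O(\eta)>0.$$

This proves (a) and (b).

**Step 8: removing the extra diagonal entries.** Replace each variable $x_j$ with $j>m$ by $J\ge2$ copies without fixed costs. In the objective, replace $x_j^2$ by the average product of two distinct copies. Replace every other occurrence of $x_j$ by the average of its copies. The new diagonal entries are zero.

For numbers in $[0,1]$, the average product differs from the squared average by at most $1/(4(J-1))$, and the two agree when the numbers are equal. So for large $J$ the optimal value drops by at most $\varepsilon/3$. Repeat the corresponding coordinates of $\Lambda$. The objective value of the fractional point is unchanged. Steps 4–7 apply with the same $\eta$, since the constants in Steps 4–6 do not depend on $\Lambda$ and no new products $G$ arise in Step 7. ∎

*Example 1 (Sharp constants).* Let $k=0$ and $D:=\sum_i\max\{Q_{ii},0\}$. The lifted-posdiag and lifted-concave classes together leave a gap of at most $D/4$. This is the familiar error of replacing $x_i^2$ by $x_i$. Theorem 2(b) with $d=0$ shows that $1/4$ cannot be reduced, even for the relaxation $\mathcal Q$ of **QPB**. All of **QPB** together with $\mathbf P$ leaves a gap of at most $\kappa D$. Theorem 2(a) with $q_i=4d_i$ shows that $\kappa$ cannot be reduced, even with all lifted-concave inequalities.

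*Example 2 (Linearly many indicators and eigenvalues).* Let $k\ge1$, $r=k$, $m=2k$ and $d_i=1$. As $q_i\to\infty$, we have $g(q_i,1)\to1$. Theorem 2(a) therefore gives instances with $n\le90k$, total fixed cost $2k$, and gap at least $k-\varepsilon$. By Proposition 1, any valid inequality that cuts off the fractional point has more than $n/90$ indicators, more than $n/90$ negative diagonal entries, and more than $n/90$ eigenvalues of each sign.

Part (a) of the two theorems also has a form that mentions no objective.

**Corollary 1.** *Let $0\le k<m\le n$, and let $(x,z,X)\in\mathcal I_k\cap\mathbf P$ have $z_j=1$ for $j>m$. This point can be moved into $\mathbf{conv}(S)$ by increasing each $X_{ii}$ by at most $(1-k/m)\kappa$ and changing nothing else. For given $k$, $m$ and $r$, no smaller constant works for all $n$, even for points that also lie in $\mathcal E_r\cap\mathbf{DNN}$.*

*Proof.* See the appendix.

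## 6 Discussion and Future Work

Theorems 1 and 2 identify the best guarantees for these relaxations that depend only on the fixed costs and the diagonal of $Q$, and not on the number of additional variables. They measure strength and do not give efficient algorithms, since optimization over $\mathcal I_0$ or $\mathcal D_0$ is already NP-hard.

The examples have large off-diagonal coefficients, so they do not conflict with the good computational record of these inequalities. It would be useful to know how the gap decreases when those coefficients are bounded relative to the diagonal. We also do not know the worst case when every variable has a prescribed positive fixed cost. Finally, Theorem 1 is stated without side constraints. Corollary 1 leaves $x$ and $z$ unchanged, and so may be a starting point for problems that have them.

## Appendix

**Proof of Proposition 1.** Each inequality defining $\mathbf P$ is valid and has a semidefinite matrix $B$. This gives the first inclusion.

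For the second, take a valid inequality with at most $k$ negative diagonal entries. For each $i$ with $B_{ii}\ge0$, replace $z_i$ by $x_i$ if $\delta_i\ge0$, and by $1$ otherwise. With $X=xx^T$, the violation of the new inequality is convex in each such $x_i$. So it suffices to test validity when these $x_i$ are binary, and there each replacement is a feasible value of $z_i$. The new inequality is therefore valid. It has at most $k$ indicators, and it implies the original one when $x\le z\le e$. ∎

**Proof of Lemma 1.** (a) Put $b:=1/\tau=(1+\rho^2)/(1-\rho)$. Then

$$b+a=\frac2{1-\rho},\qquad b-a=\frac{2\rho^2}{1-\rho},$$

so $1<a<b$. Moreover,

$$\psi(x)-p(x)=d\big[(1-ax)^2-\max\{1-bx,0\}^2\big].$$

On $[0,\tau]$ the bracket equals $2(b-a)x-(b^2-a^2)x^2$. Its maximum there is $(b-a)/(b+a)=\rho^2$, attained at $\xi:=1/(a+b)=(1-\rho)/2$. On $[\tau,1]$ the bracket is convex, is at most $\rho^2$ at $\tau$, and equals $\rho^2$ at $1$. Thus $\psi-p\le g(q,d)$, with equality at $\xi$ and at $1$. Also $\psi=p=\varphi$ at $0$ and at $1/a$.

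The function $x(1-ax)$ is positive at $\xi$ and negative at $1$. So some random variable $\beta\in\{\xi,1\}$, with mean $\mu>0$, satisfies $\mathbb E\beta^2=\mu/a$. From $\mu^2\le\mathbb E\beta^2$ we get $a\mu\le1$. Let $\nu$ equal $1/a$ with probability $a\mu$, and $0$ otherwise. Its first two moments are those of $\beta$. Hence $\mathbb Ep(\nu)=\mathbb Ep(\beta)$, and $\mathbb E\psi(\beta)-\mathbb E\psi(\nu)=g(q,d)$.

Finally, $\sqrt{g(q,d)/q}=\rho(1-\rho)/(1+\rho^2)$, and

$$(\sqrt2-1)(1+\rho^2)-2\rho(1-\rho)=(\sqrt2+1)\big(\rho-\sqrt2+1\big)^2\ge0.$$

Therefore $g(q,d)\le\kappa q$. Equality holds at $\rho=\sqrt2-1$, where $b=2$ and $q=4d$.

(b) The arithmetic-geometric mean inequality gives $\tau\le\nu<1$, so $\psi(\nu)=\varphi(\nu)=q\nu^2+d$. Therefore

$$\mathbb E\psi(\beta)-\psi(\nu)=(q+d)\nu-q\nu^2-d=\frac{(q-d)^2}{4q}.\qquad∎$$

**Proof of Corollary 1.** Put $\lambda:=(1-k/m)\kappa$, and suppose that no permitted increase reaches $\mathbf{conv}(S)$. Raising an indicator to one preserves membership in $S$. So the set of permitted points and $\mathbf{conv}(S)$ remain disjoint after the coordinates $z_j$, $j>m$, are projected out. Both sets are compact and convex. Strict separation gives an objective $(Q,c,d)$, with $d_j=0$ for $j>m$, whose minimum $\zeta$ over $S$ satisfies

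$$\zeta>Q\bullet X+c^Tx+d^Tz+\lambda\sum_i\max\{Q_{ii},0\}.$$

Replacing a negative $d_i$ by zero adds $|d_i|$ to the left side and at most $|d_i|$ to the right. We may therefore assume $d\ge0$. At most $m$ of the numbers $g(Q_{ii},d_i)$ are nonzero. By Lemma 1, their $\mathrm{tail}_k$ is at most $\lambda\sum_i\max\{Q_{ii},0\}$. This contradicts Theorem 1(a).

For sharpness, take the zero-diagonal version of Theorem 2(a) with $q_i=1$ and $d_i=1/4$. Its fractional point has $\bar z_j=1$ for $j>m$, and its objective value is at least $(m-k)\kappa-\varepsilon$ below $\zeta$. Increasing each diagonal entry by at most $\lambda'$ raises that value by at most $m\lambda'$. Reaching $\mathbf{conv}(S)$ thus requires $\lambda'\ge\lambda-\varepsilon/m$, and $\varepsilon>0$ is arbitrary. ∎
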